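# What sample splitting does to the synthetic compliance estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The synthetic estimator of the complier average causal effect combines a presumably unbiased estimator with $k$ possibly biased ones, using the convex weights that minimize an estimated mean squared error (MSE). We ask whether it is safer to choose the weights on one half of the sample and apply them to the other half. We work in the Gaussian limit with local biases and nonsingular contrasts, and measure errors in standard errors of the unbiased estimator. Reusing the sample keeps the root MSE at most $3/2$. For every covariance matrix, the split estimator has worst-case root MSE $\sqrt2\,w+O(1+w^{2/3})$, where $w$ is an explicit Gaussian width. Over all covariances its worst-case MSE is therefore $(1/2+o(1))k$. If no candidate is noisier than the unbiased estimator, it is $(4+o(1))\log k$. Another fixed number of folds only changes the constant, and a heavier penalty on estimated bias does not change the leading term at all. For unconstrained weights, an exact identity shows that splitting turns the estimator into a James–Stein type rule.

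## 1 Introduction

In a study with noncompliance, the complier average causal effect (CACE) can be estimated by instrumental variables (IV) under monotonicity and the exclusion restriction (Angrist, Imbens and Rubin, 1996). The as-treated, per-protocol and principal-score estimators are usually more precise, but they are biased when compliers differ from other subjects. Agniel, Han and Cefalu (2019) combine these candidates into a *synthetic compliance estimator* (SCE), whose convex weights minimize an estimate of the MSE.

The difficult input is the bias of each candidate, and they offer three ways to estimate it. One uses the raw differences from the presumably unbiased estimator, one shrinks those differences, and one computes them on an independent half of the sample. Their theory covers the raw version with unconstrained weights. In their simulations the split version nearly always had the smallest variance and the largest bias of the three, and they left the explanation open. The larger bias is puzzling, because sample splitting is the standard protection against overfitting.

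Most related theory concerns a single biased candidate. The best trade-off between gain and worst-case loss is studied by Bickel (1983) and by Armstrong, Kline and Sun (2023). The raw rule is analyzed by de Chaisemartin and D'Haultfœuille (2020) and by Oberst et al. (2022), who bound its worst-case MSE by an explicit multiple of the unbiased estimator's variance. For several candidates, Lavancier and Rochet (2016) give a general averaging method and Lin, Bickel and Ding (2026) give a sensitivity analysis. Held-out data are used to select or weight estimators by Dang et al. (2022) and Yang et al. (2025), and Rothenhäusler (2020) shows that cross-validation gives biased estimates of the MSE in such problems. We know of no worst-case analysis of cross-fitted weights for many candidates.

In this paper we determine the worst-case error of the split SCE, with its leading constant, for every covariance matrix with nonsingular contrasts. With enough candidates, the optimizer can find weights for which the noise in the training data cancels the bias. If those weights are applied to the same data, the cancellation persists. If they are applied to fresh data, the cancelling noise is gone and the bias remains. The most that noise can cancel is a Gaussian width, which gives an upper bound on the error. Our main result is that a fixed bias vector, chosen without seeing the noise, attains this bound to first order.

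Two earlier ideas are close to ours. Gaussian widths govern the error of least squares over convex sets (Chatterjee, 2014). The James–Stein estimator of $k$ means can have risk about $k/4$ in one coordinate (Efron and Morris, 1972), and we recover this constant in an extreme case.

Section 2 sets out the limit model, and Section 3 defines the three estimators. Section 4 contains the main theorem, the James–Stein identity, a bound for the shrunken version, and a consequence for confidence intervals. Section 5 works out two examples, and Section 6 concludes.

## 2 Framework

### 2.1 Candidate estimators of the CACE

Let $Z$ be the assigned treatment, $S$ the treatment received, $Y$ the outcome and $C$ the indicator of being a complier. The target is $\theta=E[Y(1)-Y(0)\mid C=1]$.

We have an estimator $\hat\theta_0$ that is presumed unbiased, such as IV, which we call the *anchor*. We also have candidates $\hat\theta_1,\dots,\hat\theta_k$. Their *contrasts* with the anchor are
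$$\hat\Delta=(\hat\theta_1-\hat\theta_0,\dots,\hat\theta_k-\hat\theta_0)'.$$
The $n$ subjects are divided into $F\ge2$ equal folds. A superscript $(f)$ means that a quantity is computed on fold $f$, and $(-f)$ that it is computed on the other folds. Put
$$\tau=F/(F-1)\in(1,2].$$
Agniel, Han and Cefalu use $F=\tau=2$.

### 2.2 Assumptions

We choose units so that the anchor has asymptotic variance one.

**Assumption 1 (Local biases).** The vectors $\sqrt n(\hat\theta_0^{(f)}-\theta,\hat\Delta^{(f)})$, $f=1,\dots,F$, converge jointly in distribution to independent vectors
$$\begin{pmatrix}J_0^{(f)}\\ J^{(f)}\end{pmatrix}\sim N\left(\begin{pmatrix}0\\ d\end{pmatrix},F\Gamma\right),\qquad \Gamma=\begin{pmatrix}1&-P'\\-P&T\end{pmatrix}.$$
An estimate computed on a union of folds equals the average of the fold estimates up to $o_p(n^{-1/2})$.

This is the usual behavior of asymptotically linear estimators with biases $d/\sqrt n$.

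**Assumption 2 (Covariance).** The matrix $T$ is positive definite, and $\Gamma$ is estimated consistently.

These are fold-wise versions of the conditions used by Agniel, Han and Cefalu. Let $(J_0,J)$ be the average over all folds, and let $J^{(-f)}$ be the average of the contrasts over all folds but $f$. Then $J\sim N(d,T)$ and $J^{(-f)}\sim N(d,\tau T)$.

## 3 Synthetic estimation

### 3.1 The estimator

Let $W\subset\mathbb R^k$ be a closed convex set containing $0$. The SCE uses the simplex $\{b\ge0:\mathbf 1'b\le1\}$, and its unconstrained form uses the cone $\mathbb R^k$. The combination $\hat\theta_0+b'\hat\Delta$ has asymptotic variance
$$v(b)=1-2P'b+b'Tb .$$
The smallest value of $v$ over $\mathbb R^k$ is $1-\varrho$, where $\varrho=P'T^{-1}P\in[0,1]$.

Given an estimate $\delta$ of $d$, the weights are
$$\hat b(\delta)=\arg\min_{b\in W}Q_\delta(b),\qquad Q_\delta(b)=v(b)+\gamma\,(b'\delta)^2 .$$
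The SCE has $\gamma=1$. We allow any $\gamma\ge1$, to cover an analyst who penalizes bias more heavily.

### 3.2 Bias estimation

The minimizer of a strictly convex quadratic over $W$ is continuous in the coefficients. By the continuous mapping theorem, the scaled error of each version of the SCE converges in distribution to one of the following variables.

**Raw differences.**
$$G_{\rm raw}=J_0+\hat b(J)'J .$$

**Shrunken differences.** With $\tilde J_j=J_j^3/(T_{jj}+J_j^2)$,
$$G_{\rm shrunk}=J_0+\hat b(\tilde J)'J .$$

**Sample splitting.**
$$G_{\rm split}=\frac1F\sum_{f=1}^F G_f,\qquad G_f=J_0^{(f)}+\hat b(J^{(-f)})'J^{(f)} .$$

We write $R_{\rm raw}(d)$, $R_{\rm shrunk}(d)$ and $R_{\rm split}(d)$ for their second moments and call these the risks. The anchor has risk one.

All results below concern these limits, so $n\to\infty$ is taken before $k$ grows. A lower bound on a risk is also a lower bound on $\liminf n\,\mathrm{MSE}$, by Fatou's lemma. An upper bound applies to the limit of every truncated scaled MSE.

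## 4 Asymptotic behavior

### 4.1 Worst-case risk of the sample-splitting estimator

Define the ellipsoid
$$\mathcal E=\{b\in\mathbb R^k: b'Tb\le P'b\}.$$
The Cauchy–Schwarz inequality gives $(P'b)^2\le b'Tb$ for every $b$. Hence
$$0\le b'Tb\le P'b\le1\quad\text{and}\quad v(b)\le 1-P'b\qquad\text{for }b\in\mathcal E. \tag{1}$$

**Lemma 1.** *Fix any $\delta$, and write $\hat b=\hat b(\delta)$ and $s=P'\hat b$.*

1. *We have $\hat b\in\mathcal E$ and $|\hat b'\delta|\le1/2$.*
2. *If $Q_\delta(\hat b)\le1-a$, then $\hat b'T\hat b\le 2s-a$, and so $s\ge a/2$. If in addition $t\hat b\in W$ for some $t>1$, then $s\ge a$.*

*Proof.* The function $t\mapsto Q_\delta(t\hat b)$ is minimized over $[0,1]$ at $t=1$. Its derivative there is at most zero, which says
$$\hat b'T\hat b+\gamma(\hat b'\delta)^2\le s. \tag{2}$$
Thus $\hat b\in\mathcal E$ and $(\hat b'\delta)^2\le s-s^2\le1/4$.

The first claim of part 2 follows from $v(\hat b)\le1-a$. If $t\hat b\in W$ for some $t>1$, then (2) is an equality, and so $Q_\delta(\hat b)=1-s$. $\square$

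Part 1 shows that the raw estimator stays within half a standard error of the anchor. Therefore
$$R_{\rm raw}(d)^{1/2}\le 3/2\qquad\text{for all }k,\ \Gamma,\ d. \tag{3}$$
This elementary bound is of the same kind as that of Oberst et al. (2022), and we use it only as a benchmark.

Now let $\zeta\sim N(0,T)$, and define
$$K=W\cap\mathcal E,\qquad M(\zeta)=\max_{b\in K}b'\zeta,\qquad w=E\,M(\zeta).$$
The number $w$ is the Gaussian width of $T^{1/2}K$. It depends only on $W$ and $\Gamma$.

We use two standard facts (Boucheron, Lugosi and Massart, 2013, Theorems 3.20 and 5.6). A 1-Lipschitz function of a standard Gaussian vector has variance at most one. It also exceeds its mean by $t$, or falls below it by $t$, with probability at most $e^{-t^2/2}$ each.

By (1), these facts apply to the maximum of $b'\zeta+g(b)$ over any compact subset of $\mathcal E$, for any nonrandom continuous $g$. In particular, two such maxima $M^-$ and $M^+$ satisfy
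$$EM^-=EM^+\quad\Longrightarrow\quad E|M^--M^+|\le2. \tag{4}$$

The maximizer that defines $M$ is random, and so is its Lagrange multiplier. The next lemma supplies nonrandom substitutes, from which we will build the bias vector.

**Lemma 2.**

1. *There is $a\in[0,1]$ such that $K_a=\{b\in K:P'b=a\}$ is nonempty and*
$$E\max_{b\in K_a}b'\zeta\ge w-2 .$$
2. *Let $W$ be the simplex, and let $K_+=\{b\in\mathcal E:b\ge0\}$. There is $\beta\in[0,w+2]$ such that*
$$E\max_{b\in K_+}\{b'\zeta+\beta(1-\mathbf 1'b)\}\le w+2 .$$

*Proof.* For part 1, the values of $P'b$ on $K$ form an interval $[0,\bar a]\subset[0,1]$. On this interval $m(a)=\max_{K_a}b'\zeta$ is concave and upper semicontinuous, hence continuous. Put
$$M_a^-=\max_{[0,a]}m,\qquad M_a^+=\max_{[a,\bar a]}m .$$
The larger of the two is $M$. By concavity, the smaller is $m(a)$.

The function $a\mapsto E(M_a^--M_a^+)$ is continuous by dominated convergence. It is nonpositive at $0$ and nonnegative at $\bar a$. At a zero of this function, (4) gives $E\{M-m(a)\}\le2$.

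For part 2, let $\ell_\beta(b)=b'\zeta+\beta(1-\mathbf 1'b)$ for $\beta\ge0$, and put
$$M_\beta^-=\max_{K}\ell_\beta,\qquad M_\beta^+=\max_{b\in K_+}\{b'\zeta-\beta(\mathbf 1'b-1)_+\}.$$
Both are at least $M$, and the larger is $\max_{K_+}\ell_\beta$.

We claim that the smaller equals $M$. Otherwise $\ell_\beta>M$ at some point of $K$ and also at some point of $K_+$ with $\mathbf 1'b>1$. The segment between these points contains a point with $\mathbf 1'b=1$. That point lies in $K$ and has $b'\zeta=\ell_\beta(b)>M$, a contradiction.

The continuous function $\beta\mapsto E(M^-_\beta-M^+_\beta)$ is nonpositive at $0$. It tends to infinity, because $M_\beta^-\ge\ell_\beta(0)=\beta$ and $M_\beta^+\le M_0^+$. At a zero of this function, (4) gives $\beta\le E\max_{K_+}\ell_\beta\le w+2$. $\square$

**Theorem 1.** *There is an absolute constant $c_0$ such that the following hold under Assumptions 1 and 2, for all $k$, $\Gamma$, $F\ge2$ and $\gamma\ge1$.*

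1. *For every $W$ and every $d$,*
$$R_{\rm split}(d)^{1/2}\le\sqrt\tau\,w+\sqrt F+5/2 .$$
2. *If $W$ is the simplex or a cone, some nonnegative combination $d$ of $P$ and $\mathbf 1$ satisfies*
$$EG_{\rm split}\ge\sqrt\tau\,w-c_0w^{2/3}.$$
3. *For every $W$, some nonnegative multiple $d$ of $P$ satisfies*
$$EG_{\rm split}\ge\tfrac12\sqrt\tau\,w-c_0w^{2/3}.$$

*In particular, for the simplex or a cone, and for fixed $F$,*
$$\sup_{d\in\mathbb R^k}R_{\rm split}(d)^{1/2}=\sqrt\tau\,w+O(1+w^{2/3}),$$
*uniformly in $k$, $\Gamma$ and $\gamma$.*

*Proof.* Fix a fold $f$. Write its training contrast as
$$\delta=J^{(-f)}=d-\sqrt\tau\,\zeta,\qquad \zeta\sim N(0,T),$$
and let $\hat b=\hat b(\delta)$. Given $\delta$, the variable $G_f$ has mean $\hat b'd$ and variance $Fv(\hat b)\le F$. Since the folds are exchangeable, and by Lemma 1,
$$EG_{\rm split}=E[\hat b'd],\qquad |\hat b'd-\sqrt\tau\,\hat b'\zeta|\le1/2. \tag{5}$$

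*Upper bound.* Because $\hat b\in K$, we have $|\hat b'\zeta|\le\max\{M(\zeta),M(-\zeta)\}$. Therefore
$$|G_f|\le\sqrt\tau\,w+\tfrac12+\sqrt\tau\max_\pm|M(\pm\zeta)-w|+|G_f-\hat b'd| .$$
The last two terms have $L^2$ norms at most $\sqrt{2\tau}\le2$ and $\sqrt F$. Averaging over folds gives
$$\big\|(|G_{\rm split}|-\sqrt\tau\,w)_+\big\|_2\le\sqrt F+5/2, \tag{6}$$
which proves part 1.

*Choice of the bias.* If $w<100$, parts 2 and 3 hold with $d=0$ once $c_0$ is large enough. Assume $w\ge100$, and set
$$r=2+\sqrt{2\log w},\qquad D=\sqrt{rw},\qquad y=w-r .$$
Then $w\ge16r$, so $4r\le D\le w$.

Take $a$ from Lemma 2. It is positive, because $K_0=\{0\}$. To prove part 2 for the simplex, take $\beta$ from Lemma 2 and let $B=(\beta-D)_+$. For a cone, and for part 3, let $B=0$. In each case let $A=y-B$. Then
$$A\ge\min(w-r,\;D-r-2)\ge2r,\qquad A\le w,\qquad B\le w .$$
Define
$$d=\sqrt\tau\,\Big(\frac Aa\,P+B\,\mathbf 1\Big).$$
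With $\sigma=P'\hat b/a$ and $c=\mathbf 1'\hat b$, we have $\hat b'd=\sqrt\tau\,U$, where
$$U=A\sigma+Bc\ge0 .$$
By (5), it suffices to bound $EU$ from below.

*A likely event.* Let $b^\circ=\hat b(0)$, the nonrandom minimizer of $v$ over $W$. By (1), points of $K_a$ have $v\le1-a$, so $v(b^\circ)\le1-a$. Lemma 1 then gives $b^\circ\in\mathcal E$ and $P'b^\circ\ge a/2$.

Let $\Omega$ be the event that
$$\max_{b\in K_a}b'\zeta\ge y,\qquad b^{\circ\prime}\zeta\le r,$$
and, in the simplex case, that
$$b'\zeta+\beta(1-\mathbf 1'b)\le w+r\qquad\text{for all }b\in K_+. \tag{7}$$
By Lemma 2 and Gaussian concentration, each condition fails with probability at most $e^{-(r-2)^2/2}=1/w$. Hence $\Pr(\Omega)\ge1-3/w$. We now work on $\Omega$.

*The bias can be cancelled in the training data.* Let $b^*$ maximize $b'\zeta$ over $K_a$. Then
$$b^{*\prime}\delta\le\sqrt\tau\,(A+B-y)=0,\qquad b^{\circ\prime}\delta\ge\sqrt\tau\,(A/2-r)\ge0 .$$
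Some point between $b^*$ and $b^\circ$ therefore has $b'\delta=0$. By convexity it has $v\le1-a$. It follows that
$$Q_\delta(\hat b)\le1-a. \tag{8}$$
Lemma 1 now gives $\sigma\ge1/2$ for every $W$, and $\sigma\ge1$ for a cone. So $U\ge y/2$ in the setting of part 3, and $U\ge y$ for a cone.

*The simplex.* We show that $U\ge y-4D$. Note that
$$y-U=A(1-\sigma)+B(1-c),$$
and that $\hat b'\zeta\ge U-1/2$ by (5).

Suppose first that $c<1$. Then $\hat b$ can be scaled up within the simplex, so $\sigma\ge1$ by (8) and Lemma 1. If $B=0$, this gives $U\ge y$. Otherwise $\beta=B+D$, and (7) at $b=\hat b$ gives
$$w+r\ge A+Bc-\tfrac12+(B+D)(1-c)=y-\tfrac12+D(1-c).$$
Thus $1-c\le3r/D$, and $y-U\le3rw/D=3D$.

Suppose next that $c=1$. If $\sigma\ge1$, then $U\ge y$. Otherwise write $\sigma=1-\eta$ with $0<\eta\le1/2$. By (8) and Lemma 1,
$$P'\hat b=a(1-\eta),\qquad \hat b'T\hat b\le a(1-2\eta).$$
Let $t=(1+\eta^2)/(1-\eta)$. Since $(1+\eta^2)(1-2\eta)\le(1-\eta)^2$, we have $t\hat b\in K_+$. Also $t\sigma=1+\eta^2$ and $0\le t-1\le3\eta\le 3/2$. Applying (7) at $b=t\hat b$, and using $0\le\beta-B\le D$, we obtain
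$$\begin{aligned}w+r&\ge t\big(A\sigma+B-\tfrac12\big)+\beta(1-t)\\&=y+A\eta^2-(\beta-B)(t-1)-t/2\\&\ge y+A\eta^2-3D\eta-5/4 .\end{aligned}$$
Hence $A\eta^2\le3r+3D\eta$. Multiplying by $A$ and using $A\le w$ gives
$$(A\eta)^2\le3D^2+3D\,(A\eta).$$
It follows that $y-U=A\eta\le4D$.

*Conclusion.* Since $U\ge0$ everywhere and $\Pr(\Omega)\ge1-3/w$, we have $EU\ge w-r-4D-3$ in part 2 and $EU\ge(w-r-3)/2$ in part 3. Finally, $r+4D+3=O(w^{2/3})$ and $\tau\le2$. $\square$

For fixed $F$, the split estimator thus has bounded worst-case risk over a family of problems if and only if $w$ is bounded over that family. The lower bounds concern the mean, so averaging over many random splits does not remove them. The least favorable $d$ that we constructed does not depend on $\gamma$, since the weights behind (8) have estimated bias exactly zero.

The dependence on the number of candidates now follows by computing widths.

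**Corollary 1.** *Let $W$ be the simplex, fix $F$, and let $k\to\infty$.*

1. *The supremum of $R_{\rm split}(d)$ over all $d$ and all $\Gamma$ satisfying Assumption 2 is $(\tau/4+o(1))\,k$.*
2. *If each candidate is required to have asymptotic variance at most that of the anchor, the supremum is $(2\tau+o(1))\log k$. It is attained to first order when all $k+1$ estimators are independent with equal variances.*

*Proof.* The set $T^{1/2}\mathcal E$ is a ball of radius $\sqrt\varrho/2$. Therefore
$$w\le E\max_{b\in\mathcal E}b'\zeta=\tfrac12\sqrt\varrho\,E\chi_k\le\tfrac12\sqrt k .$$

For a matching example, take candidates independent of the anchor, with covariance matrix $k^3(I-\mathbf 1\mathbf 1'/k)+\mathbf 1\mathbf 1'/k$. Then $P=\mathbf 1$ and $T\mathbf 1=(k+1)\mathbf 1$, so $\varrho=k/(k+1)$. A point $b\in\mathcal E$ with $s=\mathbf 1'b$ satisfies
$$k^3\,|b-s\mathbf 1/k|^2\le b'Tb\le s\le1 .$$
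If $s\ge1/k$, this forces $b\ge0$, so $b\in K$. If $s<1/k$, then $b'\zeta\le k^{-1/2}|T^{-1/2}\zeta|$, and the right side has mean at most one. Hence
$$w\ge\tfrac12\sqrt\varrho\,E\chi_k-1=(1/2+o(1))\sqrt k .$$
Theorem 1 now gives part 1.

For part 2, write $\zeta_j=\xi_j-\xi_0$, where the $\xi_j$ are centered Gaussian variables with variance at most one. On the simplex, $b'\zeta\le\max_{0\le j\le k}\xi_j-\xi_0$. Thus $w\le\sqrt{2\log(k+1)}$.

If the $\xi_j$ are independent standard normal, then $\mathcal E=\{b:|b|^2\le s-s^2\}$, again with $s=\mathbf 1'b$. This set contains every vector that puts weight $1/(m+1)$ on each of $m$ candidates. Form $m$ disjoint groups of $\lfloor k/m\rfloor$ candidates, and choose the largest $\xi_j$ in each group. For fixed $m$, this gives
$$w\ge\Big(\frac m{m+1}-o(1)\Big)\sqrt{2\log k}.$$
Let $m\to\infty$ and apply Theorem 1. $\square$

### 4.2 Connection with James–Stein shrinkage

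For unconstrained weights, the effect of splitting can be computed exactly. Put
$$u=T^{-1/2}P,\qquad z=T^{-1/2}J,\qquad \phi(x)=\frac{u'x}{1+|x|^2},$$
so that $|u|^2=\varrho$.

**Proposition 1.** *Let $W=\mathbb R^k$ and $\gamma=1$. Let $x=z+\sqrt{\tau-1}\,g$, where $g$ is an independent standard normal vector.*

1. *We have $G_{\rm raw}=J_0+\phi(z)$, whereas*
$$E[G_{\rm split}\mid J_0,J]=J_0+E\left[\Big\{1+\tau(k-1)+\frac{2\tau}{1+|x|^2}\Big\}\phi(x)\,\Big|\,z\right].$$
2. *For every $k$,*
$$\sup_d\,(EG_{\rm split})^2\ge\varrho\,\frac{\{1+\tau(k-1)\}^2}{4\{1+\tau(k+2)\}} .$$
3. *When no candidate is biased,*
$$R_{\rm raw}(0)\ge1-2\varrho/k,\qquad R_{\rm split}(0)\le1-\varrho+F\varrho/k .$$

*Proof.* The Sherman–Morrison formula gives $T^{1/2}\hat b(T^{1/2}x)=u-\phi(x)x$. The inner product of this vector field with $x$ is $\phi(x)$, which gives the formula for $G_{\rm raw}$. Its divergence is
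$$-\phi(x)\Big\{k-1+\frac2{1+|x|^2}\Big\}.$$

Write $T^{-1/2}J^{(-f)}=z+e$. Then $e\sim N(0,(\tau-1)I)$ is independent of $(J_0,J)$, and $T^{-1/2}J^{(f)}=(z+e)-Fe$. Taking $x=z+e$,
$$\hat b(J^{(-f)})'J^{(f)}=\phi(x)-F\,e'\{u-\phi(x)x\}.$$
Gaussian integration by parts in $e$ (Stein, 1981), together with $F(\tau-1)=\tau$, proves part 1.

For part 2, assume $\varrho>0$ and take $T^{-1/2}d=tu/|u|$ with $t>0$. We use the following identity (Judge and Bock, 1978). If $x\sim N(\mu,\tau I_k)$ and $\psi$ is bounded and measurable, then
$$E[x\,\psi(|x|^2)]=\mu\,E\,\psi\big(\tau\chi^2_{k+2}(|\mu|^2/\tau)\big),$$
where $\chi^2_{k+2}(\nu)$ is a noncentral chi-square variable with mean $k+2+\nu$. The identity shows that the term $2\tau/(1+|x|^2)$ in part 1 adds a nonnegative amount to the bias. Jensen's inequality then gives
$$EG_{\rm split}\ge\frac{\{1+\tau(k-1)\}\sqrt\varrho\;t}{1+\tau(k+2)+t^2}.$$
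Choose $t^2=1+\tau(k+2)$.

For part 3, note that $J_0+u'z$ has variance $1-\varrho$ and is independent of all the fold contrasts. At $d=0$, symmetry gives $E[(u'z)^2/|z|^2]=\varrho/k$. Hence
$$R_{\rm raw}(0)\ge1+2E[J_0\phi(z)]=1-2E[(u'z)\phi(z)]\ge1-2\varrho/k .$$
With $x_f=T^{-1/2}J^{(-f)}$, we also have
$$G_{\rm split}=(J_0+u'z)-\frac1F\sum_f\phi(x_f)\,x_f'T^{-1/2}J^{(f)} .$$
Each summand has second moment $F\,E[\phi(x_f)^2|x_f|^2]\le F\varrho/k$, so their average has second moment at most $F\varrho/k$. $\square$

Part 1 says that, on average over splits, the raw correction is smoothed and multiplied by about $\tau k$. The result has the form $\tau k\,u'x/(1+|x|^2)$, which is one coordinate of a shrinkage correction of the type introduced by James and Stein (1961). A related link was found by Stone (1974), who obtained Stein-like rules by choosing a shrinkage factor through cross-validation.

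Parts 2 and 3 give the loss and the gain. For two folds and $k=8$, the squared bias alone can exceed $2.6\varrho$. In return, when all candidates are unbiased and $k$ is large, the split estimator obtains almost all of the available variance reduction $\varrho$. The raw estimator obtains at most a share $2/k$ of it.

### 4.3 Shrunken differences

The worst-case risk of the shrunken version depends on the noisiest contrast, and does not otherwise grow with $k$.

**Proposition 2.** *Let $W$ be the simplex and $\kappa^2=\max_jT_{jj}$. Then $R_{\rm shrunk}(d)^{1/2}\le(3+\kappa)/2$ for all $k$, $\Gamma$ and $d$. For $k=3$ and each $\kappa\ge2$, there are $\Gamma$ and $d$ with $R_{\rm shrunk}(d)^{1/2}\ge\kappa/425-2$.*

*Proof.* With $q(t)=t/(1+t^2)$, we have
$$J_j-\tilde J_j=\sqrt{T_{jj}}\;q\big(J_j/\sqrt{T_{jj}}\big),$$
which is at most $\sqrt{T_{jj}}/2$ in absolute value. Let $\hat b=\hat b(\tilde J)$. Lemma 1 gives $|\hat b'\tilde J|\le1/2$. Hence $|\hat b'J|\le(1+\kappa)/2$, and the upper bound follows.

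For the lower bound, let $g_1,g_2$ be independent standard normal variables, independent of the anchor. Give the three candidates the centered errors $Lg_1$, $-Lg_1$ and $g_2/2$, where $L^2=\kappa^2-1$. Then $T$ is positive definite and $P=\mathbf 1$. Take $d=(3\kappa,3\kappa,-3\kappa)'$.

By a union bound, with probability at least $0.04$ we have $|J_j-d_j|\le\kappa$ for all $j$. On this event, $\tilde J_1,\tilde J_2\in(0,4\kappa]$ and $\tilde J_3\le-\kappa$. Some mixture of $(\tfrac12,\tfrac12,0)'$ and $(0,0,1)'$ therefore has $b'\tilde J=0$ and $v\le1/4$. Since $v(b)\ge(1-P'b)^2$, it follows that $\mathbf 1'\hat b\ge1/2$.

Let $m=\hat b_1+\hat b_2$. Then
$$-\tfrac12\le\hat b'\tilde J\le4\kappa m-\kappa(\tfrac12-m),$$
so $m\ge1/20$. Also $q\ge4/17$ on $[2,4]$, and $|J_3-\tilde J_3|\le1$. Thus, on this event,
$$G_{\rm shrunk}-J_0=\hat b'\tilde J+\hat b'(J-\tilde J)\ge\kappa/85-3/2 .$$
The triangle inequality gives $R_{\rm shrunk}(d)^{1/2}\ge0.2\,(\kappa/85-3/2)-1$. $\square$

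If no candidate is noisier than the anchor, then $\kappa\le2$, and the shrunken version has root risk at most $5/2$.

### 4.4 Inference

The same width determines how long a valid interval centered at the split estimator must be.

**Corollary 2.** *Fix $F$ and $\alpha\in(0,1)$. Consider a sequence of problems in which $W$ is the simplex or a cone and $w\to\infty$. The smallest constant $h$ such that*
$$\inf_d\Pr(|G_{\rm split}|\le h)\ge1-\alpha$$
*is $(1+o(1))\sqrt\tau\,w$. For fixed $\epsilon>0$, any interval centered at the split estimator whose possibly random half-width is at most $(1-\epsilon)\sqrt\tau\,w$ has worst-case coverage tending to zero.*

*Proof.* The upper bound on $h$ follows from (6) and Markov's inequality. At the bias vector in part 2 of Theorem 1, the first two moments of $G_{\rm split}/(\sqrt\tau\,w)$ both tend to one. This ratio therefore tends to one in probability, which proves the remaining claims. $\square$

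Agniel, Han and Cefalu base their intervals on a plug-in value of the raw estimator's risk, which is bounded by (3). Corollary 2 shows that such a half-width should not be attached to the split estimator when $w$ is large.

## 5 Examples

### 5.1 Stratum-specific weights under a common compliance effect

Theorem 1 allows arbitrary bias vectors, but a single compliance effect can suffice. Consider a trial with assignment probability $1/2$, one-sided noncompliance and $k$ equally likely strata. Suppose that the compliance probability is $\pi_c\in(0,1)$ in each stratum, and that in stratum $j$
$$Y=\mu_j+\alpha_cC+\theta S+\varepsilon,\qquad \alpha_c=t/\sqrt n .$$
The errors are independent of $(Z,C)$ and of the stratum, and have finite positive variance.

Let the anchor be the average of the stratum IV estimators. Let the $j$th contrast be $1/k$ times the difference between the as-treated and IV estimators in stratum $j$. We give each stratum its own weight, so that $W=[0,1]^k$. This extends the original SCE, which gives one weight to a whole stratified estimator.

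Within a stratum, the two estimators have influence functions
$$\frac{(Z-EZ)\,\varepsilon}{\operatorname{cov}(Z,S)}\qquad\text{and}\qquad\frac{(S-ES)\,\varepsilon}{\operatorname{var}(S)} .$$
Their covariance equals the variance of the second. In our units this gives
$$T=\frac\varrho kI,\qquad P=\frac\varrho k\mathbf 1,\qquad \varrho=1-\operatorname{corr}(Z,S)^2=\frac{2(1-\pi_c)}{2-\pi_c}.$$
The as-treated bias is $\varrho\alpha_c$ in every stratum. As $t$ varies, $d$ therefore runs through all multiples of $P$.

Since $b_j^2\le b_j$ on the cube, we have $K=W$. Hence
$$w=\sum_jE(\zeta_j)_+=\sqrt{\frac{\varrho k}{2\pi}} .$$
For two folds and fixed $\pi_c$, parts 1 and 3 of Theorem 1 give
$$(1-o(1))\,\frac{\varrho k}{4\pi}\le\sup_tR_{\rm split}\le(1+o(1))\,\frac{\varrho k}{\pi}\qquad\text{as }k\to\infty .$$
The worst-case risk is thus linear in the number of strata. The raw estimator with the same weight set has risk at most $9/4$.

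### 5.2 Independent candidates

Let $W$ be the simplex, and let all $k+1$ estimators be independent with variance one. By Corollary 1, the split estimator has worst-case risk $(2\tau+o(1))\log k$. In this example the loss buys a large gain at $d=0$.

At $d=0$, exchangeability shows that the number $m$ of positive entries of $\delta$ is uniform on $\{0,\dots,k\}$. This holds both for $\delta=J$ and for $\delta=J^{(-f)}$. If $0<m<k$, some mixture of equal weights on the positive entries and equal weights on the negative entries has $b'\delta=0$ and $v\le1/\min(m,k-m)$. In all cases $Q_\delta(\hat b)\le Q_\delta(0)=1$. Thus
$$E\,Q_\delta(\hat b)\le\epsilon_k:=(4+2\log k)/k .$$
Both $v(\hat b)$ and $(\hat b'\delta)^2$ are at most $Q_\delta(\hat b)$, so
$$R_{\rm split}(0)\le F\epsilon_k,\qquad R_{\rm raw}(0)^{1/2}\ge1-\sqrt{\epsilon_k}.$$
For fixed $F$, the risk of the split estimator tends to zero, while the gain of the raw estimator vanishes.

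A standard two-point argument (Bickel, 1983; Brown and Low, 1996) shows that this gain requires a logarithmic loss. In the limit model, suppose an estimator $\tilde\theta$ has risk at most $F\epsilon_k$ for every $\theta$ when $d=0$. Compare the parameter values $(\theta,d)=(t,0)$ and $(0,t\mathbf 1)$. They differ only by a shift of $t$ in the anchor.

The event $|\tilde\theta-t|>1$ has probability at most $F\epsilon_k$ under the first value. By the Neyman–Pearson lemma, its probability under the second is at most $\Phi\{t+\Phi^{-1}(F\epsilon_k)\}$. This tends to zero when $t^2=(2-\epsilon)\log k$ with fixed $\epsilon\in(0,2)$. The worst-case risk of $\tilde\theta$ is therefore at least $(2-o(1))\log k$. In this example the split estimator is within a factor $\tau$ of the best trade-off.

## 6 Conclusion

The three bias estimates proposed for the SCE lead to different worst-case behavior in the Gaussian limit. Raw differences give a bounded risk. Shrunken differences give a risk controlled by the noisiest contrast. Sample splitting gives a risk of $(1+o(1))\tau w^2$ as $w\to\infty$, which can grow linearly in the number of candidates. Together with the gains in Proposition 1 and Section 5.2, this is consistent with the lower variance and higher bias that Agniel, Han and Cefalu observed for the split version.

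The width $w$ does not involve the unknown biases. It can be approximated from an estimated covariance matrix by simulating $\zeta$ and solving a convex program. If it is large, one can merge candidates before splitting. One can also limit the distance from the anchor to $h$ standard errors, in the manner of Efron and Morris (1972), which bounds the root risk by $1+h$.

Our results have three main limitations. The remainder in Theorem 1 is not optimized, so its lower bounds are informative only for large $w$. Our explicit lower bound for the split estimator at small $k$ covers only unconstrained weights. Finally, we have not treated a number of candidates or folds that grows with the sample size.
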